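# On the Size and Construction of Minimal Semi-Markov Equivalent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Desjardins proposed constructing every minimal causal model entailing an inducing path graph $G$ from an expansion of $G$, using four graphical operators. We correct this theorem and make it quantitative. If $G$ has $m$ edges, every minimal model has at most $12m$ latent variables, which is optimal up to the constant. Every minimal model is obtained from an expansion with three operators, in $O(m^{5/4})$ steps that all preserve $G$. The change of operators is necessary: some minimal models have $m^{1+\Omega(1)}$ edges, and the original procedure misses them. We also show that producing even one minimal model is NP-hard.

## 1 Introduction

A pattern of statistical dependencies usually has many causal explanations. When some causes may have gone unmeasured, it has infinitely many. A researcher who wishes to compare these explanations needs to know which of them contain nothing superfluous, how complicated those can be, and how to build them.

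Causal models with latent variables are **semi-Markov equivalent** if they entail the same conditional independence relations among the observables [14]. This equivalence is well understood for ancestral graphs, which summarize a model on its observables. There is an efficient equivalence test [2], a complete set of orientation rules [17], a characterization by changes of single edges [15, 18], and an algorithm for listing a class [16]. These summaries do not record how the latents are arranged. Evans [8] shows that parentless latents suffice for describing margins, and Markham and Grosse-Wentrup [11] relate the smallest measurement models to minimum edge clique covers. Neither approach aims to describe all irreducible explanations, in which latents may have observed causes or may cause one another.

The closest earlier work is that of Desjardins [6]. He calls a model minimal if no combination of edge removals and collapses of variables preserves its inducing path graph. His Theorem 2 asserts that four operators generate all minimal models from the expansions of that graph. The paper bounds neither the size of a minimal model nor the worst-case length of its construction. It sketches an algorithm and refers to a longer study [7], which we have not consulted, for the proof and for the finiteness of the set of minimal models.

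We prove a linear bound on the number of latents in a minimal model. We then give a complete construction in which two of the four operators are replaced by one, the subdivision of an edge. A counterexample shows that the procedure of [6] is incomplete. Finally, we show that although every minimal model has a short construction, no efficient algorithm can always find one unless P = NP.

## 2 Formal preliminaries

A **model** is a directed acyclic graph whose variables are a fixed set $\mathbf O$ of **observables** and finitely many **latents**. Models that differ only in the names of their latents are identified. Every variable is its own ancestor.

An **inducing path** is a path between distinct observables $u,v$ on which every interior observable is a collider, and every collider is an ancestor of $u$ or $v$. The **inducing path graph** (IPG) **entailed** by a model joins $u$ and $v$ when there is such a path. The edge has an arrowhead at $v$ when some such path is into $v$. For an IPG $G$, we write $m$ for its number of edges, and $\omega$ for the largest size of a set of observables pairwise joined by bidirected edges. Thus $\omega\le\sqrt{2m}+1$.

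A **latent path** is a directed path of positive length whose interior variables are latent. For a latent $x$, let $D(x)$ be the set of observables reached from $x$ by latent paths. For an observable $v$, put $D(v)=\{v\}$. A **root** is a latent with no latent parent.

The **projection** $P(M)$, a notion due to Verma (see [12]), is a graph on $\mathbf O$. It contains $u\to v$ if $M$ has a latent path from $u$ to $v$. It contains $u\leftrightarrow v$ if $u\neq v$ and $u,v\in D(x)$ for some latent $x$. A pair may carry both kinds of edge.

We use the following notions from [6].

- The operator $\mathbf{RE}$ removes an edge.
- The operator $\mathbf{CV}$ collapses a latent $x$ into any other variable $y$. It substitutes $y$ for $x$ in all edges, discards loops and repeated edges, and deletes $x$. The result must be acyclic. Observables are never deleted, since they are the vertices of the IPG.
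- A **reduction** of $M$ is a model with the same IPG that is obtained by a sequence of these two operators. The IPG may change along the way. A model is **minimal** if it is its only reduction.
- An **expansion** of $G$ keeps the directed edges of $G$ and replaces each $u\leftrightarrow v$ by $u\leftarrow L_{uv}\to v$, possibly together with a **hidden edge** $u\to v$ or $v\to u$. It is required to be a model entailing $G$.

Each operation decreases the total number of variables and edges, so every model has a minimal reduction.

## 3 Variability of minimal models

All proofs are in the appendix.

### 3.1 The size of a minimal model

**Theorem 1** *Every minimal model entailing $G$ has at most $12m$ latents and at most $13m+6m\sqrt\omega$ edges.*

The first bound has the right order, because every model entailing a bidirected cycle of length $m\ge4$ has at least $m$ latents. Semi-Markov equivalent models have IPGs with the same adjacencies. The bounds of $12m$ latents and $O(m^{5/4})$ edges therefore hold throughout an equivalence class.

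The proof uses the freedom to collapse distant variables. A model with too many latents has a region that can be dismantled, and whose pieces suffice to restore every dependency that passed through it.

### 3.2 Constructing minimal models

The operator $\mathbf{SE}$ ("subdivide edge") replaces an edge $x\to y$ by $x\to l\to y$, where $l$ is a new latent. If $x$ is observable, this produces an embedded latent. If $x$ is latent, it produces two connected latents. One operator thus creates both of the features for which [6] introduces separate operators.

**Theorem 2** *Every minimal model with $e$ edges entailing $G$ is obtained from an expansion of $G$ by at most*
$$6m+5e\le 71m+30m\sqrt\omega=O(m^{5/4})$$
*applications of $\mathbf{RE}$, $\mathbf{CV}$ and $\mathbf{SE}$. Every intermediate graph is a model entailing $G$.*

An expansion has at most $3m$ edges and a step adds at most one, so at least $e-3m$ steps are needed. For each individual model, the length is therefore optimal up to a constant factor and an additive $O(m)$.

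**Corollary 3** *Let $G$ have $m\geq2$ edges and no isolated vertex. The minimal models entailing $G$ can be listed without repetition in time $2^{O(m\sqrt\omega\log m)}$ and polynomial space. Already for $\omega=3$ their number can be $2^{\Omega(m\log m)}$.*

### 3.3 Example

Let $G$ have the edges $A\leftrightarrow C$, $A\leftrightarrow D$, $C\leftrightarrow D$, $B\to C$ and $B\to D$. Take the expansion without hidden edges, and write $L$ for $L_{CD}$. Collapse $L_{AC}$ and $L_{AD}$ into one latent $K$. Subdivide $B\to C$ and $K\to C$, and collapse both new latents into $L$. Then remove $B\to D$ and $K\to D$. These seven steps preserve $G$ and give
$$A\leftarrow K\to L\leftarrow B,\qquad C\leftarrow L\to D.$$
Here $L$ has both an observed and a latent cause.

## 4 Limits on constructing equivalent alternatives

In place of $\mathbf{SE}$, the construction of [6] uses two operators.

- $\mathbf{CL}$ replaces $l_1\to v\leftarrow l_2$ by $l_1\to l_2\to v$, where $l_1,l_2$ are latent and $v$ is observable.
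- $\mathbf{EL}$ applies to a pattern $v_1\to v_2\leftarrow l_1\to v_3$, where the $v_i$ are observable and $l_1$ is latent. It replaces $v_1\to v_2$ by $v_1\to l_1$, and adds a new latent parent of $v_2$ and $v_3$.

Of the four operators, only $\mathbf{EL}$ increases the number of edges, and it requires an edge between observables. This is too restrictive.

**Theorem 4** *There are arbitrarily large IPGs $G$ with a minimal model $M$ whose number of edges is both $\Omega(m\,\omega^{1/6})$ and $\Omega(m^{1+1/546})$. No sequence of $\mathbf{RE},\mathbf{CV},\mathbf{EL},\mathbf{CL}$ leads from an expansion of $G$ to $M$ if it satisfies either of these conditions:*

1. *$\mathbf{EL}$ is applied only to models entailing $G$;*
2. *$\mathbf{CV}$ is applied only to pairs of latents.*

The algorithm offered in [6] as the proof of its Theorem 2 satisfies both conditions, so it does not generate all minimal models. We make no claim about sequences that violate both.

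It is also reported in [6] that construction takes cubic time per model on average. No comparable guarantee is possible for the time to the first model, whatever operators are used, unless P = NP.

**Theorem 5** *Unless P = NP, no polynomial time algorithm returns a minimal model entailing a given IPG, even when all edges of the IPG are bidirected.*

Finding a model with the fewest latents is already known to be hard, through edge clique covers [9, 11]. Theorem 5 concerns a weaker task, in which any irreducible model is accepted. It does not exclude a small average time over an exponentially long list.

## 5 Conclusion

Minimal models have linearly many latents, but the number of connections among them can be superlinear. Removing, subdividing and collapsing suffice to construct all of these models without ever changing the inducing path graph. Two quantitative questions remain open. The best constant in the bound on latents lies between $1$ and $12$, and the best exponent of $\omega$ in the bound on edges lies between $1/6$ and $1/2$.

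## 6 Appendix: Proofs

We begin with three lemmas. The first two express familiar properties of inducing paths, including the closure property in Theorem 1 of [6], in terms of projections.

In a graph with directed and bidirected edges, a **chain** from $u$ to $v\ne u$ is a walk $u,w_1,\dots,w_k=v$ such that the first edge is $u\to w_1$ or $u\leftrightarrow w_1$, all later edges are bidirected, and every vertex is an ancestor of $u$ or $v$. Ancestry among observables is the same in $M$ and in $P(M)$.

**Lemma 6** *$M$ has an inducing path between $u$ and $v$ that is into $v$ if and only if $P(M)$ has a chain from $u$ to $v$.*

**Proof:** Cut such an inducing path at its colliders. For each collider $c$, choose $c'\in D(c)$ that is an ancestor of $u$ or $v$. Put $u'=u$ and $v'=v$. If the first piece is out of $u$, it is a latent path to some $c$, and $u\to c'$ is in $P(M)$. Every other piece consists of two latent paths from a common latent to its ends $c_1,c_2$. Hence $c_1'=c_2'$ or $c_1'\leftrightarrow c_2'$. Omitting consecutive repetitions gives a chain.

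Conversely, replace each edge of a chain by the latent paths that produce it. This gives a walk from $u$ to $v$ among the ancestors of $\{u,v\}$. No edge of this walk is directed out of an observable other than $u$. Any path from $u$ to $v$ using only its edges is therefore inducing and into $v$. □

In particular, every arrowhead of $P(M)$ occurs in the IPG. If $P(M)$ has no directed edge, a chain visits only its two ends, so the IPG equals $P(M)$. Thus every bidirected graph is an IPG.

Call $G$ **undominated** if all its edges are bidirected and, for each ordered pair $u,v$ of adjacent vertices, $u$ has a neighbor $w\ne v$ that is not adjacent to $v$.

**Lemma 7** *Let $M$ entail $G$, and let $P=P(M)$.*

*(a) $G\cup P$ has no directed cycle, and every model $M'$ with $P\subseteq P(M')\subseteq G\cup P$ entails $G$.*

*(b) If $G$ is undominated, then $P=G$.*

**Proof:** Suppose a chain from $u$ to $v$ in $P$ starts with $u\to w_1$. By acyclicity $w_1$ is an ancestor of $v$, and hence so is $u$.

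A chain witnessing an edge $u\to v$ of $G$ must start in this way, since otherwise its reverse would also be a chain. So $G\cup P$ has the same ancestor relation as $P$. For an edge $u\leftrightarrow v$ of $G$ there are chains in both directions. They cannot both start with a directed edge, so one of them is entirely bidirected.

Substituting these witnesses turns any chain of $G\cup P$ into a chain of $P$ with the same ends. Since adding edges destroys no chain, Lemma 6 gives (a).

For (b), suppose $u\to v$ is in $P$, and choose $w$ as in the definition. Concatenate bidirected chains from $w$ to $u$ and from $u$ to $v$. As $u$ is an ancestor of $v$, the result is a chain from $w$ to $v$, which is a contradiction. So $P$ has no directed edge, and equals $G$. □

A bidirected cycle of length $m\geq4$ is undominated and has no triangle. By (b), each of its edges needs its own latent, as claimed in Section 3.1.

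Now let $M$ be a minimal model entailing $G$, with projection $P$. Whenever there is a latent path from a variable $x$ to an observable $v$, fix a child $n_v(x)$ of $x$ with $v\in D(n_v(x))$. Iterating $n_v$ gives a latent path $\pi(x,v)$. Two such paths into $v$ coincide from the point where they meet.

For each edge $u\leftrightarrow v$ of $P$, fix a latent $t_{uv}$ with $u,v\in D(t_{uv})$. The **routes** are the paths $\pi(u,v)$ for the edges $u\to v$ of $P$, and the paths $\pi(t_{uv},u)$ and $\pi(t_{uv},v)$ for the edges $u\leftrightarrow v$. They are listed with one entry per arrowhead of $P$.

Let $h(v)$ be the number of arrowheads at $v$ in $P$, and $b(v)$ the number of bidirected edges at $v$ in $P$. Then
$$\sum_v h(v)\le3m,\qquad \sum_v b(v)\le2m. \tag{1}$$

**Lemma 8** *(a) Every edge of $M$ lies on a route.*

*(b) No edge $x\to y$ of $M$ is accompanied by a longer latent path from $x$ to $y$.*

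*(c) Every latent $x$ has $d(x)\ge2$ children, and $|D(x)|\ge|D(y)|+d(x)-1$ for each child $y$.*

**Proof:** By Lemma 6, no operation on $M$ can preserve $P$. Removing an edge that violates (a) or (b) would do so.

A childless latent is isolated by (a), and could be collapsed into any observable. A latent with one child could be collapsed into that child. Finally, each child $y$ of a latent $x$ contributes an element to $D(x)$ that no other child contributes, since otherwise $x\to y$ could be removed. This gives the inequality. □

**Theorem 1** *Every minimal model entailing $G$ has at most $12m$ latents and at most $13m+6m\sqrt\omega$ edges.*

**Proof:** Let $M$ have $N$ latents.

*Marking edges.* For each $v$, order the routes into $v$. The new part of a route is its initial segment up to the first variable that is $v$ or lies on an earlier route into $v$. Mark the last edge of each new part of positive length. At most $3m$ edges are marked.

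Every edge of $M$ lies in some new part. An unmarked edge therefore enters a latent $y$ along the first route into $v$ that visits $y$, for some $v\in D(y)$. Consequently, at most $|D(y)|$ unmarked edges enter $y$.

*Finding disjoint stars.* By Lemma 8(c), at most $3m/2$ latents have only marked outgoing edges. Choose one unmarked outgoing edge at every other latent. The chosen edges form a forest of latents, with each tree directed toward a sink. Keep those whose tails have odd depth or those whose tails have even depth, whichever are more numerous.

The kept edges form vertex-disjoint stars, each with its leaves pointing to its center. The *weight* of a star is its number of leaves. The total weight $W$ satisfies
$$N\le 2W+3m/2. \tag{2}$$

The *footprint* of a star is the union of the sets $D(x)$ over its leaves $x$. It contains $D(y)$ for the center $y$. If $v\in D(x)$ for a leaf $x$, then
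$$\text{weight}\le|D(y)|\le|D(x)|-1\le b(v). \tag{3}$$

*Allocating stars.* Put $g(v)=h(v)+b(v)$, and extend $g$ additively to sets. Suppose $W>g(\mathbf O)$. Choose an inclusion-minimal $S\subseteq\mathbf O$ such that the stars with footprint inside $S$ have total weight greater than $g(S)$. Then $S\neq\emptyset$. From now on consider only these stars.

For nonempty $T\subseteq S$, the stars whose footprints meet $T$ have total weight greater than $g(S)-g(S\setminus T)=g(T)$. In particular, every $v\in S$ lies in a footprint, so $h(v)\ge b(v)\ge1$.

List $S$ as $v_1,v_2,\dots$ with $b$ nondecreasing. We allocate to each $v_i$ in turn stars of total weight between $h(v_i)$ and $g(v_i)$. Among the stars whose footprints meet $\{v_1,\dots,v_i\}$, those not yet allocated have total weight greater than $g(v_i)$. By (3), each has weight at most $b(v_i)$. It therefore suffices to take them one at a time until their weight reaches $h(v_i)$.

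*Rebuilding.* Let $Z$ be the set of variables in allocated stars. Every $z\in Z$ has $D(z)\subseteq S$, so routes into observables outside $S$ avoid $Z$.

Remove all edges touching $Z$ except those of the allocated stars. Collapse each center allocated to $v$ into $v$. Each $v\in S$ now has at least $h(v)$ *spares*, that is, parentless latents whose only child is $v$. Use them as follows.

- For $u\to v$ in $P$ with $v\in S$, collapse a spare of $v$ into $u$.
- For $u\leftrightarrow v$ in $P$ with $t_{uv}\notin Z$, take one spare of each end that lies in $S$ and collapse it into $t_{uv}$.
- For $u\leftrightarrow v$ in $P$ with $t_{uv}\in Z$, both ends lie in $S$. Collapse a spare of $u$ into a spare of $v$.

Every edge of $P$ is now present in the projection. Each edge added among the variables outside $Z$ joins the ends of a latent path of $M$. Each remaining latent from $Z$ is parentless, and has either one child or two children joined by a bidirected edge of $P$. Thus no cycle arises and the projection is exactly $P$.

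This contradicts minimality. Hence $W\le g(\mathbf O)\le5m$ by (1), and (2) gives $N\le12m$.

*Counting edges.* This step adapts an argument of Abboud and Bodwin [1]. By Lemma 8(c), the sum of $d(x)-1$ over the latents of any route is less than $\omega$. By Lemma 8(a), a latent $x$ lies on at least $d(x)$ routes. Therefore
$$\sum_x(d(x)-1)^2\le\sum_x d(x)(d(x)-1)\le3m\omega.$$
The Cauchy–Schwarz inequality gives $\sum_x d(x)\le N+\sqrt{3m\omega N}\le12m+6m\sqrt\omega$. An edge out of an observable starts the route of a directed edge of $P$, so there are at most $m$ such edges. □

**Theorem 2** *Every minimal model with $e$ edges entailing $G$ is obtained from an expansion by at most $6m+5e$ applications of $\mathbf{RE}$, $\mathbf{CV}$ and $\mathbf{SE}$, through models entailing $G$.*

**Proof:** Choose as hidden edges the directed edges of $P$ that are not in $G$. The resulting graph has projection $G\cup P$, so it is an expansion by Lemma 7(a).

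Remove the directed edges of $G$ that are not in $P$. For each $u\leftrightarrow v$ of $G$ that is not in $P$, remove the two edges of $L_{uv}$ and discard it by a collapse. These steps preserve $G$ by Lemma 7(a), and leave the projection equal to $P$.

Next, collapse together the latents $L_{uv}$ having the same $t_{uv}$, and name the result $t_{uv}$. We have used at most $3m$ steps. The graph now has an edge $x\to v$ for each route $\pi(x,v)$, and no other edges.

Call an edge $x\to v$ a *shortcut* if $\pi(x,v)$ has length at least two. By Lemma 8(b), a shortcut is not an edge of $M$. We maintain two properties, which hold at this point:

- every present edge is a shortcut or an edge of $M$;
- every absent edge of $M$ lies on $\pi(x,v)$ for some present shortcut $x\to v$.

Choose a shortcut $x\to v$, and let $\pi(x,v)$ be $x=x_0,x_1,\dots,x_j=v$. If all edges of this path are present, remove the shortcut. Otherwise let $x_i\to x_{i+1}$ be its first absent edge, and do the following.

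1. If $i\ge1$, subdivide the shortcut and collapse the new latent into $x_i$. If $i\ge2$, also remove the resulting edge $x\to x_i$. The net effect is to replace $x\to v$ by $x_i\to v$.
2. If $x_{i+1}\ne v$, subdivide $x_i\to v$. Collapse the new latent into $x_{i+1}$, or name it $x_{i+1}$ if that variable is not yet present.

Both properties persist, because final segments of $\pi(x,v)$ are again paths $\pi(\cdot,v)$. No edge of $M$ is removed. A round either removes a shortcut in one step, or adds an edge of $M$ in at most five steps without increasing the number of shortcuts. We start with at most $3m$ shortcuts, so we reach $M$ after at most $3m+5e$ further steps.

It remains to check the graphs that occur after the projection first equals $P$. Associate each latent with the latent of $M$ that it will become. Every edge then joins the ends of a latent path of $M$. So each graph is acyclic and has projection contained in $P$.

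Conversely, neither subdivision nor a collapse of two latents loses an edge of the projection. Each edge we remove is accompanied by a longer latent path that is already present. The projection therefore stays equal to $P$. The numerical bound follows from Theorem 1. □

**Proof of Corollary 3:** By Theorem 1, it suffices to examine graphs with $O(m)$ variables and $O(m\sqrt\omega)$ edges. Their IPGs are computable in polynomial time by Lemma 6. Test minimality by trying all sequences of $\mathbf{RE}$ and $\mathbf{CV}$. These have length $O(m\sqrt\omega)$, with $O(m^2)$ choices per step. Output a graph only if it is lexicographically first among the renamings of its latents.

For the lower bound, let $G$ be the bidirected complete tripartite graph with parts of size $r\ge2$. It is undominated, with $m=3r^2$ and $\omega=3$. By Lemma 7(b), every model entailing $G$ has at least $r^2$ latents.

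A Latin square of order $r$ partitions the edges of $G$ into $r^2$ triangles. Give each triangle a parentless latent. A reduction of this model can contain no collapse, and then no removal either, so the model is minimal. There are $2^{\Theta(r^2\log r)}$ Latin squares of order $r$ [10, Chapter 17]. □

**Theorem 4** *There are arbitrarily large IPGs with a minimal model having $\Omega(m\,\omega^{1/6})$ and $\Omega(m^{1+1/546})$ edges, which the four operators cannot produce from an expansion under condition 1 or under condition 2.*

**Proof:** We use a standard lattice graph with unique paths [1, 5]. Many copies of it will share their observables, in the spirit of packings of induced matchings [3, 4, 13]. The main task is to show that no reduction can collapse anything. Write $[n]=\{1,\dots,n\}$.

*The lattice graph.* Fix $\ell\ge2$. For $q\in[\ell^2]\times[\ell^3]$ and $c\in[\ell]$, take the directed path with vertices
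$$\bigl(j,\;q+j(c,c^2)\bigr),\qquad j=0,\dots,\ell.$$
Let $\Gamma$ be the union of these $\ell^6$ paths. An edge determines $c$ and $q$, so $\Gamma$ has $\ell^7$ edges. It has at most $4(\ell+1)\ell^5\le6\ell^6$ vertices.

Each of these paths is the only directed path between its ends. Indeed, $\sum c_j=\ell c$ and $\sum c_j^2=\ell c^2$ imply $\sum(c_j-c)^2=0$.

Form a list $Q_1,\dots,Q_k$ consisting of these paths and three copies of the one-vertex path at each vertex. Then $k\le19\ell^6$. Let $x_i$ and $y_i$ be the first and last vertices of $Q_i$.

*The observables.* Put $\lambda=\lceil\log_2k\rceil$ and $C=[30\lambda]$. Choose $W_1,\dots,W_k\subseteq C$ such that
$$|W_i\cap W_j|\ge\lambda,\qquad |W_j\setminus W_i|\ge\lambda\qquad(i\ne j). \tag{4}$$
Such sets exist. For uniformly random sets, Hoeffding's inequality bounds the failure probability of each of the fewer than $2k^2$ requirements by $\exp(-2(6.5\lambda)^2/(30\lambda))\le k^{-4}$.

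Let $z$ range over $\{0,1\}^{C\times[3]}$, a set of size $t=2^{90\lambda}$. There are $4k$ *types* of observable, and each type *reads* a set of coordinates.

- Type $a_i$ reads $W_i\times[3]$.
- Type $b_{i\alpha}$, for $\alpha\in[3]$, reads all coordinates outside $W_i\times([3]\setminus\{\alpha\})$.

An observable is a type together with values for the coordinates it reads. Write $a_i(z)$ and $b_{i\alpha}(z)$ for the observables determined by $z$. The definitions and (4) give the following facts.

- (i) Types $a_i$ and $b_{i\alpha}$ together read every coordinate. So do $b_{i1},b_{i2},b_{i3}$.
- (ii) Any two $b$-types together leave at least $\lambda$ coordinates unread. So do $a_i$ and $b_{j\alpha}$ when $i\ne j$.
- (iii) The sets read by two distinct types are incomparable under inclusion.

*The model.* For each $z$, take a copy $\Gamma_z$ of $\Gamma$ with latent variables $(z,x)$. For each $i$, add a latent $s_{z,i}$ and the edges
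$$a_i(z)\leftarrow s_{z,i}\to(z,x_i),\qquad (z,y_i)\to b_{i\alpha}(z)\quad(\alpha\in[3]).$$
Call this model $M_0$. Its projection $G$ is bidirected, and so is also its IPG.

Adjacent observables have different types and are determined by a common $z$. No two observables of $a$-types are adjacent. Observables of types $a_i$ and $b_{j\alpha}$ can be adjacent only if $x_i$ is an ancestor of $y_j$ in $\Gamma$.

Call the three edges $a_i(z)\leftrightarrow b_{i\alpha}(z)$ the *demands* of the index $(z,i)$. By (ii), each other pair of types contributes at most $t/k$ edges. Hence
$$m\le3kt+8k^2\cdot t/k=11kt,\qquad \omega\le3k+1. \tag{5}$$

The graph $G$ is undominated. To see this, let adjacent $u,v$ arise from $z$. By (iii), we can flip a coordinate of $z$ read by $v$ but not by $u$. This gives a second neighbor of $u$ with the type of $v$, and that neighbor is not adjacent to $v$.

A clique of $G$ contains demands of at most one index. Suppose it contains demands of $(z,i)$ and $(z',j)$. Then $a_i(z)=a_j(z')$, so $i=j$ and $z,z'$ agree on $W_i\times[3]$. The other two ends are equal or adjacent, and both read all remaining coordinates. Hence $z=z'$.

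*No collapse is possible.* Let $M$ be a minimal reduction of $M_0$. Let $\varphi$ send each variable of $M_0$ to the variable it becomes. Every edge of $M$ is the image of an edge of $M_0$, and $P(M)=G$ by Lemma 7(b). Let $X$ be the set of variables in the copies $\Gamma_z$, and let $X_0\subseteq X$ consist of those sent to roots.

A root $\rho$ of $M$ *serves* an index if $D(\rho)$ contains both ends of one of its demands. The ends of every demand lie in $D(\rho)$ for some root $\rho$, and each root serves at most one index. Call an index *good* if exactly one root serves it and the preimage of that root is a single variable $s_{z',j}$. Let $B$ be the number of other indices.

Give weight $1$ to each variable $s_{z,i}$ and weight $2$ to each member of $X_0$. The preimages of the roots serving an index have total weight $1$ if it is good, and at least $2$ otherwise. Thus $kt+B\le kt+2|X_0|$, that is,
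$$B\le2|X_0|. \tag{6}$$

Let $(z,i)$ be good, with root $\rho=\varphi(s_{z',j})$. By Lemma 8(c), the children of $\rho$ are exactly $a_j(z')$ and $\varphi(z',x_j)$. Denote the latter by $\psi(z,i)$. Since $\rho$ alone serves $(z,i)$, the set $D(\rho)$ contains $a_i(z)$, and $D(\psi(z,i))$ contains all three observables $b_{i\alpha}(z)$. So $\psi(z,i)$ is a latent that is not a root, and it belongs to $\varphi(X\setminus X_0)$.

Call $(z,i)$ a *pin* of $(z,x)$ if $Q_i$ is a one-vertex path at $x$. Suppose two good pins $(z,i)$ and $(z',j)$ have the same value of $\psi$. Then every $b_{i\alpha}(z)$ is equal or adjacent to every $b_{j\beta}(z')$, so $z=z'$ by (i). Moreover, $a_i(z)$ is adjacent to $b_{j1}(z)$, so $x_i$ is an ancestor of $y_j=x_j$. By symmetry and acyclicity, $x_i=x_j$.

Good pins of distinct members of $X$ therefore have distinct values of $\psi$. At most $|X|-|X_0|$ values are available, so at least $|X_0|$ members of $X$ have no good pin. Each of them has three pins, which gives $B\ge3|X_0|$. Together with (6), this forces $X_0=\emptyset$ and $B=0$.

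Thus $M$ has at least $kt$ roots and at least $|X|$ other latents. This is as many latents as $M_0$ has, so no collapse took place and $M$ is a subgraph of $M_0$.

*Counting edges.* By (i), $s_{z,i}$ is the only latent of $M_0$ that reaches both $a_i(z)$ and $b_{i1}(z)$. Its only directed path to $b_{i1}(z)$ follows $Q_i$ in $\Gamma_z$. Hence $M$ retains all $t\ell^7$ edges of the copies. By (5), it has at least $m\ell/209$ edges. Since $\omega=O(\ell^6)$ and $m\le11k(2k)^{90}=O(\ell^{546})$, both lower bounds follow.

Finally, by Lemma 7(b), no model entailing $G$ has an edge between observables. In particular, an expansion has no hidden edge and has exactly $2m$ edges. Under condition 1, $\mathbf{EL}$ is never applicable. The same is true under condition 2, since $\mathbf{RE}$, $\mathbf{CL}$ and collapses of two latents create no edge between observables. In either case the number of edges never exceeds $2m$, so $M$ is not reached when $\ell>418$. □

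**Theorem 5** *Unless P = NP, no polynomial time algorithm returns a minimal model entailing a given bidirected IPG.*

**Proof:** Zuckerman [19] proved that, for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $r$-vertex graph within a factor $r^{1-\varepsilon}$. By complementation, the same holds for the least number $\theta(H)$ of cliques partitioning the vertices of a graph $H$. Our reduction combines a join of graphs, as in [9], with a packing of Ruzsa–Szemerédi type [13].

*The IPG.* Let $H$ have $r$ vertices. Form $J$ from two sides, each a disjoint union of $r$ copies of $H$, by adding all edges between the sides. Choose a prime $p$ with $2r^2\le p\le4r^2$, and regard the vertices of $J$ as distinct elements of $\mathbb F_p$.

The observables are the elements of $V(J)\times\mathbb F_p^2$. For $q\in\mathbb F_p^2$ and $c\in\mathbb F_p$, put a bidirected copy of $J$ on the *block*
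$$\{(j,\;q+j(c,c^2)):j\in V(J)\}.$$
Let $G$ be the union of these copies. Each observable lies in exactly one block for each $c$, and two blocks share at most one observable.

Consider a triangle of $G$. Its first coordinates $j_1,j_2,j_3$ are distinct, and the parameters $c_1,c_2,c_3$ of its edges satisfy
$$(j_2-j_1)(1,c_1,c_1^2)+(j_3-j_2)(1,c_2,c_2^2)+(j_1-j_3)(1,c_3,c_3^2)=0.$$
Up to three distinct vectors $(1,c,c^2)$ are linearly independent, so $c_1=c_2=c_3$. Every clique therefore lies in a block. It follows that $G$ is undominated: given an edge $uv$, take a neighbor of $u$ in another block.

*Minimal models reveal large cliques.* Put $w=r^{1/5}$. Suppose that $\theta(H)\le w$ and that $r$ is sufficiently large. We claim that every minimal model $M$ entailing $G$ has a latent $x$ with $|D(x)|>w$.

First define a model $M^*$ entailing $G$. Partition each copy of $H$ into $\theta(H)$ cliques. In each block, use one parentless latent for the union of each pair of these cliques on opposite sides, and one for each edge within a side. Every observable has at most $p(rw+r)\le2pr^{6/5}$ parents in $M^*$. Some latent has at least $r/w>w$ children.

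Suppose that every latent of $M$ has $|D(x)|\le w$. We will reduce $M$ to $M^*\neq M$, a contradiction. By Lemma 7(b), $P(M)=G$. By Lemma 8(c), the set $D(x)$ of each latent is a clique of size at least two, so it lies in a unique block.

An observable $v$ has $r^2$ neighbors on the opposite side of each block $K$ containing it. We can therefore fix $\tau=\lceil r^2/w\rceil$ roots $\rho$ with $v\in D(\rho)\subseteq K$.

Label each variable $x$ independently by a uniformly random element of $D(x)$. Call one of the roots $\rho$ fixed for $v$ *useful for $v$* if both $\rho$ and its child $n_v(\rho)$ have label $v$. This has probability at least $w^{-2}$.

For fixed $v$, the numbers of useful roots in its $p$ blocks are independent and lie in $[0,\tau]$. By the Chernoff bound, their sum is at least
$$\frac{p\tau}{2w^2}\ge\frac{pr^{7/5}}2\ge2pr^{6/5},$$
except with probability at most $\exp(-p/(8w^2))$. There are at most $32r^6$ observables, so some labeling achieves this for all $v$.

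Keep only the edges $\rho\to n_v(\rho)$ with $\rho$ useful for $v$. Collapse each latent head of such an edge into its label. No head is a root, and no root is useful for two observables. Each $v$ now has at least $2pr^{6/5}$ parentless latents whose only child is $v$.

For each latent of $M^*$, take one such parent of each of its children and collapse them together. Discard the surplus. The result is $M^*$, which proves the claim.

A clique of $J$ with more than $w$ vertices has more than $w/2$ vertices in a single copy of $H$. Any minimal model thus yields a clique of $H$ with more than $r^{1/5}/2$ vertices.

*The approximation.* Suppose a minimal model can be found in polynomial time. Given $H$ on $r$ vertices, apply the construction, delete the largest clique of $H$ obtained from the sets $D(x)$, and repeat on the remaining graph. When fewer than $\sqrt r$ vertices remain, take them as singletons.

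If $\theta(H)\le r^{1/10}$ and $r$ is large, the claim applies in every round. The partition then has at most $2r^{9/10}+\sqrt r$ cliques. If $\theta(H)>r^{1/10}$, it has at most $r<r^{9/10}\theta(H)$ cliques. We have approximated $\theta(H)$ within a factor $3r^{9/10}$, so P = NP. □

## References

[1] A. Abboud and G. Bodwin. Reachability preservers: new extremal bounds and approximation algorithms. *SODA*, 2018. arXiv:1710.11250.

[2] R. A. Ali, T. S. Richardson and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics* 37, 2009.

[3] N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society* 15, 2013.

[4] Y. Birk, N. Linial and R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. *IEEE Transactions on Information Theory* 39, 1993.

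[5] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics* 20, 2006.

[6] B. Desjardins. On the semi-Markov equivalence of causal models. *UAI*, 1998. arXiv:1301.7370.

[7] B. Desjardins. *On the Theoretical Limits to Reliable Causal Inference*. PhD thesis, University of Pittsburgh.

[8] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43, 2016.

[9] L. T. Kou, L. J. Stockmeyer and C. K. Wong. Covering edges by cliques with regard to keyword conflicts and intersection graphs. *Communications of the ACM* 21, 1978.

[10] J. H. van Lint and R. M. Wilson. *A Course in Combinatorics*, 2nd edition. Cambridge University Press, 2001.

[11] A. Markham and M. Grosse-Wentrup. Measurement dependence inducing latent causal models. *UAI*, 2020. arXiv:1910.08778.

[12] J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.

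[13] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai* 18, 1978.

[14] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

[15] J. Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. *UAI*, 2005.

[16] T.-Z. Wang, W.-B. Du and Z.-H. Zhou. An efficient maximal ancestral graph listing algorithm. *ICML*, 2024.

[17] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172, 2008.

[18] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005. arXiv:1207.1419.

[19] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3:103–128, 2007.
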